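# ACC-LRS: DIMENSION-FREE ACCELERATION WITH RANDOM LOW-RANK SUBSPACES FOR CONVEX OBJECTIVES OF BOUNDED HESSIAN TRACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study randomized subspace methods for convex $C^2$ functions of a $p\times q$ matrix. A rank-$k$ query at $X$ returns the exact products $U^\top\nabla f(X)$ and $\nabla f(X)V$, where $U$ and $V$ have $k$ columns. Suppose that the Hessian has trace at most $\Theta$ at every point and that a minimizer lies within distance $R$ of the start. Our method, Acc-LRS, reaches expected error $\varepsilon$ with $(\Theta R^2/\varepsilon)^{1/2+o(1)}$ Gaussian queries of rank one, whatever the values of $p$ and $q$. Up to the $o(1)$, no dimension-free bound on this class is better, even with full gradients and Hessians. Methods that multiply the gradient from one fixed side need $\Omega(\Theta R^2/\varepsilon)$ rank-one queries.

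Our second result assumes quadratic growth, a fixed but unknown upper bound on the Hessian, and exact regularized minimization over each subspace. Gaussian subspaces of rank $\widetilde O(\sqrt r)$ then remove all dependence on the $r$ largest eigenvalues. For a positive definite quadratic in $n=pq$ variables with tail-average condition number $\bar\kappa_r$, this takes $(n\bar\kappa_r/r)^{1/2+o(1)}\log(1/\varepsilon)$ queries and subspace Newton steps.

## 1 INTRODUCTION

Randomized subspace methods use derivatives of the objective only along a random subspace (Gower et al., 2019; Fuji et al., 2025). The Acc-RSRN paper (Anonymous, 2026) shows that they can respond to the average curvature instead of the largest. Let the Hessian at a minimizer have eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Accelerated Newton steps on subspaces of dimension $s\asymp r$ converge locally in $\widetilde O((n/s)\sqrt{\bar\kappa_r})$ iterations, where

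$$\bar\kappa_r=\frac1{n-r}\sum_{i>r}\frac{\lambda_i}{\lambda_n}.$$

That analysis uses dense Gaussian sketches, which have $sn$ entries, or coordinates sampled by leverage scores. When the variable is a large matrix, the subspaces in common use have low rank instead (Hu et al., 2022; Zhao et al., 2024; Hao et al., 2024; Jin et al., 2026). They lie inside

$$\mathcal T(U,V)=\{UZ_1+Z_2V^\top\},\qquad U\in\mathbb R^{p\times k},\quad V\in\mathbb R^{q\times k}.$$

The gradient along $\mathcal T(U,V)$ is determined by $U^\top\nabla f(X)$ and $\nabla f(X)V$. We call this pair a *rank-$k$ query*. Such subspaces are far from uniformly distributed, and the Hessian need not have any matching structure. We therefore ask:

*Can low-rank subspaces give accelerated rates that depend only on average curvature?*

**Our results: Dimension-free acceleration.** Let $f$ be convex, with $\nabla^2f\preceq LI$ and $\operatorname{tr}\nabla^2f\le\Theta$ everywhere, and let a minimizer lie within distance $R$. Accelerated Low-Rank Subspace descent (Acc-LRS) reaches expected error $\varepsilon\le LR^2$ with

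$$\left(\sqrt{\frac{LR^2}{\varepsilon}}+\frac1k\sqrt{\frac{\Theta R^2}{\varepsilon}}\right)\left(\frac{LR^2}{\varepsilon}\right)^{o(1)}\tag{1.1}$$

rank-$k$ queries (Theorem 3.2). The guarantee is global, uses no second derivatives, and allows the Hessian eigenvectors to vary freely with $X$. For every $k$, $L$ and $\Theta\ge L$, it is the best dimension-free bound up to the last factor (Theorem 4.1).

**Why two sides matter.** Since we may always take $L=\Theta$, the bounds give the following worst-case complexities for convex functions of Hessian trace at most $\Theta$. Here $N=\sqrt{\Theta R^2/\varepsilon}$.

| Information per query | Number of queries |
|---|---|
| full gradient and Hessian | $N^{1\pm o(1)}$ |
| $u^\top\nabla f(X)$ and $\nabla f(X)v$ | $N^{1+o(1)}$ |
| $\nabla f(X)v$ only | $\Omega(N^2)$ |

On this class, two random matrix-vector products are worth almost as much as the whole gradient. More generally, rank $k=\sqrt{\Theta/L}$ in (1.1) nearly matches Nesterov's full-gradient bound. This rank is the square root of the effective rank of the Hessian.

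As an example, consider softmax regression with $m$ feature vectors in the unit ball of $\mathbb R^p$ and $q$ classes. Here we can take $\Theta=1$. With stored logits, a rank-one query or a rank-one update costs $O(m(p+q))$ operations. A full gradient costs $O(mpq)$ with classical matrix multiplication. Acc-LRS moves only by low-rank updates.

**Spectral tails with subspace Newton steps.** Suppose that $f$ grows quadratically, that $\nabla^2f\preceq M$ for a fixed unknown $M$, and that we can minimize a regularized objective over $\mathcal T(U,V)$. Then rank $k=\widetilde O(\sqrt r)$ removes the top $r$ eigenvalues of $M$ from the rate (Theorem 3.4).

For a positive definite quadratic on $d\times d$ matrices, the subspace has dimension $s\le2kd$. The number of steps is then $(n/s)\sqrt{\bar\kappa_r}$, up to logarithmic and subpolynomial factors. This is the Acc-RSRN rate with cutoff $r\approx k^2$. A dense subspace of the same dimension reaches the larger cutoff $r\approx s$, but Section 4 shows that $k^2$ is the worst-case limit for low-rank subspaces.

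**Additional related work.** Dimension-free bounds that are *linear* in the Hessian trace are known for Gaussian search directions (Yue et al., 2023; Malladi et al., 2023). Accelerated coordinate and subspace methods retain a polynomial dependence on the dimension (Nesterov & Stich, 2017; Omiya et al., 2026). Yue et al. (2023) state an accelerated bound for quadratics in terms of $\sum_i\sqrt{\lambda_i}$, which can be as large as $\sqrt{n\Theta}$. We know of no earlier dimension-free accelerated bound for low-rank queries under a trace condition.

Several of our ingredients come from earlier work.

- Our compression is the generalized Nyström approximation (Clarkson & Woodruff, 2009; Tropp et al., 2017) plus an unbiased estimate of the residual. This is the idea behind non-adaptive Hutch++ (Meyer et al., 2021).
- Amsel et al. (2025) found a related quadratic gain from two-sided products in structured matrix learning.
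- Our recursion is a nonlinear relative of recursive preconditioning (Dereziński & Sidford, 2025), and each level resembles Catalyst (Lin et al., 2015).
- Lemma 3.5 is a subspace injection in the sense of Camaño et al. (2025).

**Notation.** We write $n=pq$, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_2$ for the spectral norm. Hessians are symmetric operators on $\mathbb R^{p\times q}$, and $\|D\|_K^2=\langle D,KD\rangle$. The minimum of $f$ is $f_\star$, and its convex conjugate is $f^*$. The letters $C,c$ denote absolute positive constants. For $\chi\ge1$, put

$$\omega(\chi)=\exp\Big(C\sqrt{\log(e\chi)\,\log\log(e^2\chi)}\Big)=\chi^{o(1)}.$$

## 2 ACCELERATED LOW-RANK SUBSPACE DESCENT

Acc-LRS never forms a gradient. A *stored gradient* is either zero or $\nabla f(X)$ for a point $X$ held in memory, and it is represented by that point. The method keeps its momentum as a short list of coefficients on stored gradients. It converts such a list into an explicit matrix only when it needs a new point.

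**Compression.** The following routine performs the conversion. For a combination of $m$ stored gradients it uses at most $m\lceil25w/k\rceil$ queries, and its output has rank at most $6w$.

> **Algorithm 1** Compress$(Z,w)$
> 1. Draw standard Gaussian $\Omega\in\mathbb R^{q\times5w}$, $\Psi\in\mathbb R^{p\times25w}$ and $V\in\mathbb R^{q\times w}$.
> 2. Obtain $Z\Omega$, $\Psi^\top Z$ and $ZV$ from queries.
> 3. Let $Q$ be an orthonormal basis of the range of $Z\Omega$. Set $\widetilde Z=Q(\Psi^\top Q)^\dagger\Psi^\top Z$, or $\widetilde Z=0$ if $Z\Omega=0$.
> 4. Return $\widetilde Z+(ZV-\widetilde ZV)V^\top/w$.

Let $C_0$ be the constant in Lemma 3.3 and let $c_0=10^{-5}$. We use the widths

$$w(\tau,\gamma)=\Big\lceil\sqrt{128C_0\Theta/(c_0\gamma\tau)}\Big\rceil.\tag{2.1}$$

**Scales and the base step.** The method works with the Moreau envelopes

$$f_\tau(W)=\min_X\Big\{f(X)+\frac\tau2\|X-W\|^2\Big\},\qquad\tau\in\{\tau_0,2\tau_0,\dots,\bar\tau=2^J\tau_0\},$$

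where $J\ge1$. At the top scale it draws a fresh linear sketch $S$ and computes

$$\mathrm{Base}(Y,\bar G)=Y+S^*u,\qquad u=\arg\min_u\Big\{f(Y+S^*u)-\langle S\bar G,u\rangle+\frac{\bar\tau}2\|u\|^2\Big\}.\tag{2.2}$$

The first-order method takes $S=0$, so Base simply returns $Y$. Section 3.3 uses a nonzero $S$.

**Recursion.** The routines Weak and Refine receive a point $Y$ and a stored gradient $\bar G$. Each returns one stored gradient that approximates $\nabla f_\tau(Y+\bar G/\tau)$. Put $b=\lceil\sqrt{J\log(J+1)}\rceil$.

> **Algorithm 2** Acc-LRS
>
> **Main**$(X_0)$
> 1. Set $Y\leftarrow X_0$. For $\tau=\tau_0,2\tau_0,\dots,\bar\tau/2$:
>    - $G\leftarrow\mathrm{Refine}_\tau(Y,0;1/(2J))$
>    - $Y\leftarrow Y+\mathrm{Compress}(-G/(2\tau),w(\tau,1))$
> 2. Return $\mathrm{Base}(Y,0)$.
>
> **Refine**$_\tau(Y,\bar G;\gamma)$
> 1. Set $G\leftarrow\bar G$. Repeat $\lceil2c_0^{-1}\log(4/\gamma)\rceil$ times:
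>    - $G'\leftarrow\mathrm{Weak}_\tau(Y,G)$
>    - $Y\leftarrow Y+\mathrm{Compress}((G-G')/\tau,w(\tau,\gamma))$ and $G\leftarrow G'$
> 2. Return $G$.
>
> **Weak**$_\tau(Y,\bar G)$
> 1. If $\tau=\bar\tau$, return the stored gradient at $\mathrm{Base}(Y,\bar G)$.
> 2. Set $\tau'=\min\{2^b\tau,\bar\tau\}$, $\rho=\tau'/\tau$, $\beta=\tau'/(\rho-1)$, $\theta=\rho^{-1/2}$, $\gamma=(10\rho)^{-5}$ and $A=B=0$.
> 3. For $t=0,\dots,m$, where $m=\lceil\sqrt\rho\log(16\rho^3)\rceil$:
>    - $D\leftarrow(A+\theta B)/(1+\theta)$
>    - $G\leftarrow\mathrm{Refine}_{\tau'}(Y+\mathrm{Compress}(D,w(\tau,\gamma)),\bar G;\gamma)$
>    - $E\leftarrow G-\bar G+\beta D$
>    - $A\leftarrow D-E/(\rho\beta)$ and $B\leftarrow(1-\theta)B+\theta D-\theta E/\beta$
> 4. Return $G$.

The matrices $A,B,D,E$ are held as combinations of at most $m+2$ stored gradients.

## 3 GLOBAL CONVERGENCE WITH ACCELERATION

### 3.1 ASSUMPTIONS AND MAIN CONVERGENCE THEOREM

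**Assumption 3.1** (Objective). *The function $f:\mathbb R^{p\times q}\to\mathbb R$ is convex, is $C^2$, and attains its minimum. At every point, $\nabla^2f\preceq LI$ and $\operatorname{tr}\nabla^2f\le\Theta$.*

We say that $f$ has *quadratic growth* $\mu$ if $f(X)-f_\star\ge\frac\mu2\operatorname{dist}(X,\arg\min f)^2$ for all $X$. Every $\mu$-strongly convex function has this property. The scalar parameters in the theorems are inputs to the method.

**Theorem 3.2** (Dimension-free acceleration). *Suppose Assumption 3.1 holds. Let $k\ge1$ and run Acc-LRS with $S=0$.*

*(a) If a minimizer lies within distance $R$ of $X_0$, the method returns $X$ with $\mathbb Ef(X)-f_\star\le\varepsilon$ after at most*

$$\omega(\chi)\Big(\sqrt\chi+\frac1k\sqrt{\Theta R^2/\varepsilon}\Big),\qquad\chi=1+LR^2/\varepsilon,$$

*rank-$k$ queries.*

*(b) If $f$ has quadratic growth $\mu$ and $\varepsilon\le1/2$, the restarted method returns $X$ with $\mathbb Ef(X)-f_\star\le\varepsilon(f(X_0)-f_\star)$ after at most*

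$$\omega(\chi)\Big(\sqrt\chi+\frac1k\sqrt{\Theta/\mu}\Big)\log\frac1\varepsilon,\qquad\chi=1+L/\mu,$$

*rank-$k$ queries.*

The theorem also covers functions of several matrices. Place them as diagonal blocks of one matrix whose other entries $f$ ignores. This changes neither $L$ nor $\Theta$.

### 3.2 OUTLINE OF THE CONVERGENCE ANALYSIS

Full proofs are in Appendices A and B.

**Step 1: Compression barely changes the objective.** The compression error can have a very large Frobenius norm. Its effect on a convex function of small Hessian trace is nevertheless small.

**Lemma 3.3** (Compression). *Fix $Z$ and write $\mathrm{Compress}(Z,w)=Z+\Xi$. Then $\mathbb E\Xi=0$. There is an absolute constant $C_0$ such that every convex $C^2$ function $\phi$ with $\operatorname{tr}\nabla^2\phi\le\Theta$ satisfies*

$$\mathbb E\phi(\Xi)\le\phi(0)+C_0\Theta\|Z\|^2/w^2.$$

*Proof idea.* The Nyström step reduces the squared spectral norm of the residual to $O(\|Z\|^2/w)$. Averaging over the columns of $V$ gains a second factor of $w$.

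**Step 2: Accelerating between neighboring scales.** By Lemma 3.3, width about $\sqrt{\Theta/\tau}$ suffices at scale $\tau$. Using the largest width in each of Nesterov's iterations would multiply the two terms in (1.1). We instead compute one gradient of $f_\tau$ from about $\sqrt\rho$ gradients of $f_{\rho\tau}$, each of which needs a width smaller by $\sqrt\rho$. All scales then cost about the same. Each call returns a single stored gradient, so the coefficient lists stay short.

**Step 3: Stopping errors from compounding.** Acceleration amplifies errors by a power of $\rho$ at each level. Refine restores the lost accuracy with only $O(\log\rho)$ calls. It requires a larger compression width, but that cost is added at its own level and does not multiply through the recursion.

### 3.3 SPECTRAL-TAIL RATES WITH SUBSPACE NEWTON STEPS

Let $U\in\mathbb R^{p\times k}$ and $V\in\mathbb R^{q\times k}$ have independent $\mathcal N(0,1/k)$ entries, and set

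$$SG=30\,\big(U^\top G,\;GV,\;U^\top GV\big).\tag{3.1}$$

The range of $S^*$ is $\mathcal T(U,V)$. We call an exact evaluation of (2.2) a *subspace step*. For a quadratic with Hessian $H$, it is the regularized subspace Newton step

$$Y-S^*(SHS^*+\bar\tau I)^{-1}S(\nabla f(Y)-\bar G).$$

**Theorem 3.4** (Rank $\widetilde O(\sqrt r)$ removes $r$ outliers). *Let $f$ be convex and $C^2$, attain its minimum, and have quadratic growth $\mu$. Suppose that $\nabla^2f\preceq M$ everywhere and that $\sum_{i>r}\lambda_i(M)\le T$, where $1\le r\le n$. The operator $M$ need not be known. For $\varepsilon,\delta\in(0,1/2)$, put*

$$\chi=1+\frac T{r\mu},\qquad N=\omega(\chi)\sqrt\chi\,\log\frac1{\varepsilon\delta},\qquad k=\Big\lceil C\sqrt r\log\frac{nN}\delta\Big\rceil.$$

*Restarted Acc-LRS with the sketch (3.1) uses at most $N$ rank-$k$ queries and subspace steps. With probability at least $1-\delta$, its output satisfies $f(X)-f_\star\le\varepsilon(f(X_0)-f_\star)$.*

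For a positive definite quadratic and $r<n$, we can take $\chi\le n\bar\kappa_r/r$. This covers the Newton systems near a nondegenerate minimizer, which is the local regime of Acc-RSRN. The proof needs one more ingredient.

**Lemma 3.5** (Two-sided injection). *Let $0\prec K\preceq I$ satisfy $\operatorname{tr}K\le2r$, where $1\le r\le n$, and let $k\ge C\sqrt r\log(2n/\delta_0)$. With probability at least $1-\delta_0$, the sketch (3.1) satisfies*

$$\|G\|^2\le\|SG\|^2+10^{-6}\|G\|_{K^{-1}}^2\qquad\text{for all }G.\tag{3.2}$$

*Proof sketch.* Only about $\sqrt r$ row directions and $\sqrt r$ column directions carry large weight under $K$. The product $GV$ detects the light rows, and $U^\top G$ detects the light columns. An inclusion–exclusion identity involving $U^\top GV$ recovers the remaining corner. See Appendix B.2.

## 4 LOWER BOUNDS

**Theorem 4.1.** *Let $\Theta\ge L$ and $\chi=LR^2/\varepsilon\ge C$. Consider a randomized method that makes at most $N$ rank-$k$ queries. It may choose $X,U,V$ adaptively, and it also receives $f(X)$. Suppose that, in every dimension, it has expected error at most $\varepsilon$ on each function that satisfies Assumption 3.1 and has a minimizer of norm at most $R$. Then:*

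*(a) $N\ge(c/k)\sqrt{\Theta R^2/\varepsilon}$.*

*(b) If queries return only $f(X)$ and $\nabla f(X)V$, then $N\ge(c/k)\,\Theta R^2/\varepsilon$.*

*(c) $N\ge c\sqrt{\chi/\log\chi}$, even if queries return the full gradient and Hessian.*

Parts (a) and (b) hide the center of an isotropic quadratic. Part (c) uses a smoothed maximum of affine functions, in the tradition of Guzmán & Nemirovski (2015). The proofs are in Appendix C.

The instance for (a) also applies to Theorem 3.4. On that class, any method needs $\Omega(\sqrt{r\chi}/k)$ rank-$k$ queries and subspace steps for small constant $\varepsilon$ and $\delta$. The factor $\sqrt\chi$ is therefore necessary up to logarithms. Moreover, a step count independent of $r$ is impossible unless $k=\Omega(\sqrt r)$.

## 5 CONCLUSIONS

For convex objectives of bounded Hessian trace, two-sided low-rank subspaces support global acceleration with no dependence on the dimension. Under a fixed Hessian bound, subspace minimization also removes a number of outliers that is nearly quadratic in the rank.

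These are oracle complexity results. They assume exact queries and exact arithmetic, and the constants are large. Query points may lie far from the minimizer, so the Hessian bounds must hold globally. We report no experiments. It remains open whether $\omega$ can be made polylogarithmic and whether a similar rate holds for nonconvex objectives.

## A PROOFS FOR THE CONVERGENCE ANALYSIS

### A.1 SETTING AND ERROR MEASURE

We prove both upper bounds together, under the following hypotheses.

- **(H1)** The function $f$ is convex and $C^2$, has a minimizer, and satisfies $\operatorname{tr}\nabla^2f_\tau\le\Theta$ for $\tau\le\bar\tau$.
- **(H2)** We have $\nabla^2f_{\bar\tau}\preceq\bar\tau K$ for a fixed $0\prec K\preceq I$.
- **(H3)** We have $\mathbb E\|SG\|^2\le2700\|G\|^2$ for each $G$, and (3.2) fails with probability at most $\delta_0\le10^{-6}$.

We analyze an *idealized* run. If (3.2) fails inside Weak, that call returns its input $\bar G$. If it fails in the last line of Main, that call returns a minimizer. The actual and idealized runs agree until the first failure.

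The proximal map is the inverse of the $C^1$ diffeomorphism $X\mapsto X+\nabla f(X)/\tau$. Hence $f_\tau$ is convex and $C^2$. Writing $H$ for the Hessian of $f$ at the proximal point, we have

$$\nabla^2f_\tau=H(I+H/\tau)^{-1}\preceq\tau I,\qquad f_\tau^*=f^*+\frac{\|\cdot\|^2}{2\tau}.\tag{A.1}$$

We measure errors by the Fenchel gap

$$\Gamma_\tau(W,G)=f_\tau(W)+f_\tau^*(G)-\langle G,W\rangle\ge0.$$

It is finite for stored gradients and convex in each argument, and $\Gamma_\tau(W,0)=f_\tau(W)-f_\star$. As a function of $W$, it has the same Hessian as $f_\tau$. Minimizing its quadratic upper bound gives

$$\|G-\nabla f_\tau(W)\|^2\le2\tau\,\Gamma_\tau(W,G).\tag{A.2}$$

For $\tau=\bar\tau$, (H2) gives the same inequality in the norm $\|\cdot\|_{K^{-1}}$. The same argument shows that the square root of a nonnegative $\ell$-smooth function is $\sqrt{\ell/2}$-Lipschitz.

Fix $W$, let $\mathbb E\Xi=0$, and let $G$ be random, possibly depending on $\Xi$. Then

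$$\mathbb E\Gamma_\tau(W,G)\le2\,\mathbb E\Gamma_\tau(W+\Xi,G)+\mathbb Ef_\tau(W+2\Xi)-f_\tau(W).\tag{A.3}$$

To see this, note that $\Gamma_\tau(\cdot,G)$ and $f_\tau$ have equal second differences at $W$, $W+\Xi$, $W+2\Xi$. Drop the nonnegative term $\Gamma_\tau(W+2\Xi,G)$ and use $\mathbb Ef_\tau(W+\Xi)\ge f_\tau(W)$.

We say that a routine has *factor $\gamma$ at scale $\tau$* if, for all inputs $(Y,\bar G)$, its output $G$ satisfies

$$\mathbb E\Gamma_\tau(W,G)\le\gamma g,\qquad W=Y+\bar G/\tau,\quad g=\Gamma_\tau(W,\bar G).$$

The next three proofs use this notation, together with $G_\circ=\nabla f_\tau(W)$.

### A.2 ACCURACY OF THE RECURSION

**Lemma A.1** (Base step). *At scale $\bar\tau$, Weak has factor $1-c_0$. The final call $X=\mathrm{Base}(Y,0)$ satisfies $f(X)-f_\star\le2(f_{\bar\tau}(Y)-f_\star)$.*

*Proof.* Write $\tau=\bar\tau$, $\eta=10^{-6}$ and $\Gamma=\Gamma_\tau(W,\cdot)$. Let $X$ be given by (2.2), and let $G=\nabla f(X)$. The optimality condition gives $X-Y+S^*S(G-\bar G)/\tau=0$. Since $X\in\partial f^*(G)$, the matrix $G$ minimizes the convex function

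$$f^*(G')-\langle G',Y\rangle+\frac{\|S(G'-\bar G)\|^2}{2\tau}.$$

Up to an additive constant, this function equals

$$\widehat\Gamma(G')=\Gamma(G')+\frac{\|S(G'-\bar G)\|^2-\|G'-\bar G\|^2}{2\tau}.$$

When (3.2) holds, the $K^{-1}$ version of (A.2) yields

$$\widehat\Gamma(G)\ge\Gamma(G)-\frac\eta{2\tau}\|G-\bar G\|_{K^{-1}}^2\ge(1-2\eta)\Gamma(G)-2\eta g.\tag{A.4}$$

Now compare $G$ with $\bar G+t(G_\circ-\bar G)$, where $t=1/5400$. Convexity and $\Gamma(G_\circ)=0$ give

$$\widehat\Gamma(G)\le(1-t)g+\frac{t^2}{2\tau}\|S(G_\circ-\bar G)\|^2.$$

The right side is nonnegative, and its mean is at most $(1-t+2700t^2)g=(1-1/10800)g$. Including the failure event, the factor is at most

$$\frac{1-1/10800+2\eta}{1-2\eta}+\delta_0\le1-c_0.$$

Finally, let $\bar G=0$. When (3.2) holds, (A.4) gives

$$f(X)=\langle G,Y\rangle-f^*(G)-\|SG\|^2/\tau\le f_\tau(Y)-\widehat\Gamma(G)\le f_\tau(Y)+2\eta g.$$

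Since $g=f_\tau(Y)-f_\star$, the second claim follows. On the failure event it holds by definition. ∎

**Lemma A.2** (Refinement). *If Weak has factor $1-c_0$ at scale $\tau$, then Refine with parameter $\gamma\in(0,1]$ has factor $\gamma$ at that scale.*

*Proof.* Let $(Y_j,G_j)$ be the state after $j$ repetitions, and put $W_j=Y_j+G_j/\tau$. Then $W_{j+1}=W_j+\Xi_j$, where $\Xi_j$ is the compression error. Set $g_j=\Gamma_\tau(W_j,G_j)$ and $g_j'=\Gamma_\tau(W_j,G_{j+1})$. By hypothesis, $\mathbb Eg_j'\le(1-c_0)\mathbb Eg_j$.

By (A.2), $\|G_j-G_{j+1}\|^2\le4\tau(g_j+g_j')$. With the width (2.1), the error term in Lemma 3.3 is therefore at most $\nu(g_j+g_j')$, where $\nu=c_0\gamma/32$. Condition on the history before the compression and apply the lemma to $\Gamma_\tau(W_j+\cdot,G_{j+1})$. This gives

$$\mathbb Eg_{j+1}\le(1-c_0+2\nu)\,\mathbb Eg_j\le(1-c_0/2)\,\mathbb Eg_j.$$

Thus the last $g_j$ has mean at most $\gamma g/4$.

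Let $\Xi=\sum_j\Xi_j$, which has mean zero. Apply Lemma 3.3 successively to the functions $f_\tau(W+2\sum_{i<j}\Xi_i+2\,\cdot)$, whose Hessian traces are at most $4\Theta$. We obtain

$$\mathbb Ef_\tau(W+2\Xi)-f_\tau(W)\le8\nu\sum_j\mathbb Eg_j\le16\nu g/c_0=\gamma g/2.$$

The claim follows from (A.3). ∎

**Lemma A.3** (One accelerated level). *Let $\tau<\bar\tau$. If Refine has factor $\gamma=(10\rho)^{-5}$ at scale $\tau'$, then Weak has factor $1-c_0$ at scale $\tau$.*

*Proof.* We have $\rho\ge2$ and $1/\tau=1/\tau'+1/\beta$, so $f_\tau=(f_{\tau'})_\beta$ by (A.1). Define

$$F(Z)=f_{\tau'}(Z)+\frac\beta2\|Z-W\|^2.$$

This function is $\beta$-strongly convex and $\ell$-smooth, with $\ell=\rho\beta$. Its minimizer is $Z_\circ=W-G_\circ/\beta$, and its minimum is $f_\tau(W)$.

Put $Z_0=Y+\bar G/\tau'=W-\bar G/\beta$. By (A.2) and $\beta\ge\tau$,

$$\|Z_0-Z_\circ\|^2\le2\tau g/\beta^2\le2g/\tau.$$

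Expanding the definitions gives, for all $Z$ and $G$,

$$\Gamma_\tau(W,G)+F(Z)-F(Z_\circ)=\Gamma_{\tau'}(Z,G)+\frac{\|G+\beta(Z-W)\|^2}{2\beta}.\tag{A.5}$$

In particular, $\Gamma_{\tau'}(Z_\circ,\bar G)\le g$. The Lipschitz bound for square roots then gives $\Gamma_{\tau'}(Z,\bar G)\le2g+\tau'\|Z-Z_\circ\|^2$ for all $Z$.

*Error of one gradient.* Condition on the start of an iteration and set $Z=Z_0+D$. The call to Refine has center $Z+\Xi$, where $\Xi$ is the compression error. The width satisfies $C_0\Theta/w^2\le\gamma\tau$. By (A.3) and Lemma 3.3,

$$\begin{aligned}\mathbb E\Gamma_{\tau'}(Z,G)&\le2\gamma\,\Gamma_{\tau'}(Z,\bar G)+6\gamma\tau\|Z-Z_0\|^2\\&\le28\gamma\big(g+\tau'\|Z-Z_\circ\|^2\big).\end{aligned}\tag{A.6}$$

Moreover, $E=\nabla F(Z)+e$, where $e=G-\nabla f_{\tau'}(Z)$ and $\|e\|^2\le2\tau'\Gamma_{\tau'}(Z,G)$.

*Stability of the momentum.* The loop is Nesterov's method for $F$, with gradient errors $e$. Define

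$$\mathcal E=F(Z_0+A)-F(Z_\circ)+\frac\beta2\|Z_0+B-Z_\circ\|^2.$$

From any state, an exact step multiplies $\mathcal E$ by at most $1-\theta$ (d'Aspremont et al., 2021, Chapter 4). The error shifts $A$ by $-e/\ell$ and $B$ by $-\theta e/\beta$. It therefore changes $\sqrt{\mathcal E}$ by at most $\|e\|/\sqrt\ell$. We also have $\|Z-Z_\circ\|^2\le2\mathcal E/\beta$.

Let $a_t=(\mathbb E\mathcal E_t)^{1/2}$. Smoothness gives $a_0^2\le2\rho g$. Whenever $a_t^2\le2\rho g$, inequality (A.6) and Minkowski's inequality give

$$\mathbb E\Gamma_{\tau'}(Z,G)\le120\gamma\rho^2g,\qquad a_{t+1}\le(1-\theta/2)a_t+16\rho\sqrt{\gamma g}.$$

Since $\gamma\le1/(512\rho^2)$, the bound $a_t^2\le2\rho g$ persists. Summing the recursion yields

$$a_m^2\le4\rho ge^{-\theta m}+2048\rho^3\gamma g.$$

*Output.* Apply (A.5) in the last iteration. Since $G+\beta(Z-W)=\nabla F(Z)+e$,

$$\Gamma_\tau(W,G)\le2\rho\,\Gamma_{\tau'}(Z,G)+2\rho^2\mathcal E_m.$$

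The mean of the right side is at most $(240\gamma\rho^3+8\rho^3e^{-\theta m}+4096\gamma\rho^5)g\le0.55g$. ∎

By downward induction on the scale, every call to Refine has its stated factor.

### A.3 THE OUTER LOOP AND ITS COST

**Proposition A.4.** *Under (H1)–(H3), the idealized output $X$ satisfies*

$$\mathbb Ef(X)-f_\star\le2\tau_0\operatorname{dist}(X_0,\arg\min f)^2.$$

*The number of rank-$k$ queries and calls to Base is at most*

$$\omega(2^J)\Big(\sqrt{\bar\tau/\tau_0}+k^{-1}\sqrt{\Theta/\tau_0}\Big).$$

*Proof.* Condition on the start of stage $\tau$. Put $G_\circ=\nabla f_\tau(Y)$ and $Z_\circ=Y-G_\circ/(2\tau)$. Since $f_\tau=(f_{2\tau})_{2\tau}$,

$$\nabla f_{2\tau}(Z_\circ)=G_\circ,\qquad f_{2\tau}(Z_\circ)=f_\tau(Y)-\frac{\|G_\circ\|^2}{4\tau}.$$

The $2\tau$-smoothness of $f_{2\tau}$ now gives

$$f_{2\tau}\Big(Y-\frac G{2\tau}\Big)\le f_\tau(Y)+\frac{\|G-G_\circ\|^2}{2\tau}-\frac{\|G\|^2}{4\tau}.$$

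Compression adds at most $\|G\|^2/(4\tau)$ in conditional expectation. By (A.2), the middle term has mean at most $(f_\tau(Y)-f_\star)/(2J)$. Each stage therefore multiplies the expected envelope gap by at most $1+1/(2J)$.

After $J$ stages, Lemma A.1 gives $\mathbb Ef(X)-f_\star\le4(f_{\tau_0}(X_0)-f_\star)$. Evaluating the definition of $f_{\tau_0}$ at the nearest minimizer proves the first claim.

For the cost, let $Q(\tau)$ bound the cost of Weak$_\tau$, and put $P(\tau)=\sqrt{\bar\tau/\tau}+k^{-1}\sqrt{\Theta/\tau}$. Through Refine, one call makes at most $Cb^2\sqrt\rho$ calls to Weak$_{\rho\tau}$. The compressions outside those calls use at most $C\rho^5P(\tau)$ queries. Since $P(\tau)=\sqrt\rho\,P(\rho\tau)$,

$$\frac{Q(\tau)}{P(\tau)}\le Cb^2\frac{Q(\rho\tau)}{P(\rho\tau)}+C\,32^b,\qquad Q(\bar\tau)\le2.$$

The depth is at most $\lceil J/b\rceil$. Hence

$$Q(\tau)/P(\tau)\le C\,32^b(Cb^2)^{\lceil J/b\rceil}\le\exp\big(C\sqrt{J\log(J+1)}\big).$$

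Main adds a factor polynomial in $J$, which $\omega$ absorbs. ∎

*Proof of Theorem 3.2.* Take the least $J\ge1$ with $\bar\tau\ge10^6L$. Set $K=10^{-6}I$ and $S=0$. By (A.1), hypotheses (H1)–(H3) hold with $\delta_0=0$, so the idealized run is the actual run.

For (a), take $\tau_0=\varepsilon/(2R^2)$. For (b), take $\tau_0=\mu/8$. Quadratic growth then shows that each run halves the expected objective gap. ∎

*Proof of Theorem 3.4.* Take $\tau_0=\mu/8$ and the least $J$ with $\bar\tau\ge\mu\chi$. Put $M'=M+(r\mu/n)I$ and $K=M'(M'+\bar\tau I)^{-1}$. Then

$$\operatorname{tr}K\le r+(T+r\mu)/\bar\tau\le2r.$$

The expression $H(I+H/\tau)^{-1}$ is operator monotone in $H$ and increasing in $\tau$. Thus $\nabla^2f_\tau\preceq\bar\tau K$ for all $\tau\le\bar\tau$. This proves (H1) and (H2) with $\Theta=2r\bar\tau$.

The sketch (3.1) satisfies $\mathbb E\|SG\|^2=2700\|G\|^2$. Lemma 3.5 therefore gives (H3) with $\delta_0=10^{-6}\delta/N$.

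Since $k\ge\sqrt{2r}$, each run costs at most $\omega(\chi)\sqrt\chi$ and halves the idealized expected gap. Perform $\lceil\log_2(2/(\varepsilon\delta))\rceil$ runs, enlarging the constant in $\omega$ so that the total cost is at most $N$. By Markov's inequality, the idealized output fails with probability at most $\delta/2$. The actual run differs from it with probability at most $N\delta_0\le\delta/2$. ∎

## B SKETCH BOUNDS

### B.1 PROOF OF LEMMA 3.3

We use two bounds for a standard Gaussian matrix $\Omega$. They follow from Propositions 10.1, 10.3 and 10.4 of Halko et al. (2011). For fixed $A$ and $B$,

$$\mathbb E\|A\Omega B\|_2^2\le C\big(\|A\|_2^2\|B\|^2+\|A\|^2\|B\|_2^2\big).\tag{B.1}$$

If $\Omega$ is $a\times a'$ with $a'\ge5a$, then

$$\mathbb E\|\Omega^\dagger\|_2^2\le C/a',\qquad\mathbb E\|\Omega^\dagger\|^2\le C.\tag{B.2}$$

*The residual.* Put $Z_\perp=(I-QQ^\top)Z$, so that $\|Z_\perp\|\le\|Z\|$. If $\operatorname{rank}Z\le w$, then $Z_\perp=0$ almost surely. Otherwise, Theorem 9.1 of Halko et al. (2011) gives

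$$\|Z_\perp\|_2^2\le\|\Sigma_2\|_2^2+\|\Sigma_2\Omega_2\Omega_1^\dagger\|_2^2.$$

Here $\Sigma_2$ holds the singular values of $Z$ after the first $w$. The matrices $\Omega_1\in\mathbb R^{w\times5w}$ and $\Omega_2$ are independent and standard Gaussian. Since $\|\Sigma_2\|_2^2\le\|Z\|^2/w$, inequalities (B.1) and (B.2) give $\mathbb E\|Z_\perp\|_2^2\le C\|Z\|^2/w$.

The Nyström residual is

$$E=Z-\widetilde Z=Z_\perp-Q(\Psi^\top Q)^\dagger\Psi^\top Z_\perp.$$

Given $\Omega$, the Gaussian matrices $\Psi^\top Q$ and $\Psi^\top Z_\perp$ are independent, because $Q^\top Z_\perp=0$. Apply (B.1), (B.2) and the identity $\mathbb E\|A\Omega B\|^2=\|A\|^2\|B\|^2$. This yields

$$\mathbb E\big[w\|E\|_2^2+\|E\|^2\big]\le C\|Z\|^2.\tag{B.3}$$

*Decoupling.* Condition on $E$. Then $\Xi=E(VV^\top/w-I)$ has mean zero. We use standard Gaussian decoupling. Let $V'$ be an independent copy of $V$, and put $V_\pm=(V\pm V')/\sqrt2$. These matrices are independent and standard Gaussian, and

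$$VV^\top-V'V'^\top=V_+V_-^\top+V_-V_+^\top.$$

Two applications of Jensen's inequality give $\mathbb E\phi(\Xi)\le\mathbb E\phi(2EV_+V_-^\top/w)$.

*Gaussian interpolation.* Given $V_+$, the matrix $Y=2EV_+V_-^\top/w$ is centered Gaussian. Its covariance satisfies $\Sigma\preceq4w^{-2}\|EV_+\|_2^2I$. Integration by parts gives

$$\mathbb E\phi(Y)-\phi(0)=\frac12\int_0^1\mathbb E\operatorname{tr}\big(\Sigma\,\nabla^2\phi(\sqrt tY)\big)\,dt\le\frac{2\Theta}{w^2}\|EV_+\|_2^2.$$

Finally, (B.1) and (B.3) give $\mathbb E\|EV_+\|_2^2\le C\|Z\|^2$. ∎

### B.2 PROOF OF LEMMA 3.5

We use Theorems 1.4 and 1.5 of Tropp (2012).

- *Bernstein.* Let $X_j$ be independent, centered, symmetric $n\times n$ matrices with $X_j\preceq I$ and $\|\sum\mathbb EX_j^2\|_2\le v$. Then $\mathbb P(\lambda_{\max}(\sum X_j)\ge t)\le n\exp(-t^2/(2v+2t/3))$.
- *Gaussian series.* Let $T_j$ be $d_1\times d_2$ matrices with $\|\sum T_j^*T_j\|_2\le v$ and $\|\sum T_jT_j^*\|_2\le v$. For independent standard normal $\xi_j$, we have $\|\sum\xi_jT_j\|_2^2\le2v\Lambda$ except with probability $(d_1+d_2)e^{-\Lambda}$.

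Set $h=\lceil\sqrt{2r}\rceil$, $\zeta=10^{-4}$ and $\Lambda=C\log(2n/\delta_0)$. The hypothesis lets us take $k\ge Ch\Lambda/\zeta^4$. For suitable constants, the failure probabilities below sum to at most $\delta_0$.

Let $F_1,\dots,F_n$ be the images of an orthonormal basis under $K^{1/2}$. By homogeneity, it suffices to treat $G=\sum z_iF_i$ with $\|z\|=1$.

The matrices $\sum F_iF_i^\top$ and $\sum F_i^\top F_i$ have trace at most $h^2$. Let $P$ and $Q$ project onto their leading $h$ eigenvectors, respectively, or onto the whole space if its dimension is smaller. On the complements $P^\perp$ and $Q^\perp$, both matrices have spectral norm at most $h$.

*Light rows and columns.* Define $T_jz=P^\perp Ge_j$ for $j\le q$. Then $\sum T_j^*T_j\preceq I$ and $\sum T_jT_j^*\preceq hI$. Put $T=\sum\xi_jT_j$ and $A=T^*T$. Wick's formula gives

$$z^\top\mathbb E[A^2]z=\|\mathbb E[A]z\|^2+\sum_{i,j}\|T_i^*T_jz\|^2+\sum_{i,j}\langle T_i^*T_jz,T_j^*T_iz\rangle\le1+2h.$$

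The last sum is at most the middle one by Cauchy–Schwarz.

The quantity $\|P^\perp GV\|^2$ is the quadratic form in $z$ of an average of $k$ independent copies of $A$. Apply Bernstein to the copies of $\mathbb EA-A$, with $t=k\zeta^2$, and repeat the argument for the transposes. Uniformly in $z$, we obtain

$$\|P^\perp G\|\le\|GV\|+\zeta,\qquad\|GQ^\perp\|\le\|U^\top G\|+\zeta.\tag{B.4}$$

*The heavy corner.* The singular values of an $a\times k$ standard Gaussian matrix with $a\le k$ lie within $\sqrt a+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). Hence

$$P/2\preceq PUU^\top P\preceq2P,\qquad Q/2\preceq QVV^\top Q\preceq2Q.$$

Define $E=PUU^\top P^\perp GQ^\perp VV^\top Q$. Expanding $P^\perp=I-P$ and $Q^\perp=I-Q$ gives

$$\begin{aligned}(PUU^\top P)G(QVV^\top Q)={}&E-PU(U^\top GV)V^\top Q\\&+(PUU^\top P)(GV)V^\top Q+PU(U^\top G)(QVV^\top Q).\end{aligned}$$

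Consequently,

$$\|PGQ\|\le4\|E\|+8\|U^\top GV\|+12\big(\|GV\|+\|U^\top G\|\big).\tag{B.5}$$

*Bounding $E$.* Condition on $PU$ and $QV$, which are independent of $P^\perp U$ and $Q^\perp V$. Put $D_i=P^\perp F_iQ^\perp$. The bounds on $PUU^\top P$ and $QVV^\top Q$ give

$$\|E\|\le\frac2k\Big\|\sum_iz_i\,\Omega_1^\top D_i\Omega_2\Big\|,$$

where $\Omega_1,\Omega_2$ are independent standard Gaussian matrices with at most $h$ columns.

For any fixed family $(A_i)$, let $\alpha(A)=\sup_{\|z\|=1}\|\sum z_iA_i\|$. If $\Omega$ has at most $h$ columns, the map $z\mapsto\sum z_iA_i\Omega$ is a Gaussian series. Its two variance parameters are at most $h\,\alpha(A)^2$ and $\|\sum A_iA_i^\top\|_2$.

We first apply this to $(D_i)$. Since $\alpha(D)\le1$ and $\|\sum D_iD_i^\top\|_2\le h$, we get $\alpha(D\Omega_2)^2\le2h\Lambda$.

Next, $B=\sum D_i^\top D_i$ has spectral norm at most $h$ and trace at most $h^2$. The Gaussian series bound gives

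$$\Big\|\sum_i(D_i\Omega_2)^\top D_i\Omega_2\Big\|_2=\|B^{1/2}\Omega_2\|_2^2\le2h^2\Lambda.$$

Now condition on $\Omega_2$ and apply the same bound to the family $(D_i\Omega_2)^\top$ and to $\Omega_1$. This gives $\alpha(\Omega_1^\top D\Omega_2)^2\le4h^2\Lambda^2$. Thus $\|E\|\le4h\Lambda/k\le\zeta$ for every $z$.

*Conclusion.* Write $G=PGQ+P^\perp G+PGQ^\perp$. By (B.4) and (B.5),

$$\|G\|\le6\zeta+8\|U^\top GV\|+13\big(\|GV\|+\|U^\top G\|\big).$$

Since $2(8^2+2\cdot13^2)\le900$, we obtain $\|G\|^2\le72\zeta^2+\|SG\|^2$. Finally, $72\zeta^2\le10^{-6}$ and $\|G\|_{K^{-1}}=1$. ∎

## C PROOFS OF THE LOWER BOUNDS

### C.1 A HIDDEN CENTER

Let $x_\star$ be uniform on the sphere of radius $R$ in $\mathbb R^D$, and put $f(x)=\frac\mu2\|x-x_\star\|^2$. A function value or a directional derivative amounts to one linear measurement of $x_\star$.

Fix the method's random seed and orthonormalize its measurements. Given $t$ answers, the unmeasured component of $x_\star$ is uniform on a centered sphere in $D-t$ dimensions. The next measurement removes an expected fraction $1/(D-t)$ of its squared norm. After at most $D/2$ measurements, every output therefore has expected error at least $\mu R^2/4$.

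*Proof of Theorem 4.1(a) and (b).* Take $\mu=5\varepsilon/R^2\le L$, so that $\mu R^2/4>\varepsilon$.

For (a), use $a\times a$ matrices with $a=\lfloor\sqrt{\Theta/\mu}\rfloor$ and $D=a^2$. A query supplies at most $2ka+1$ measurements. Hence $N\ge a/(6k)$.

For (b), use $D\times D$ matrices with $D=\lfloor\Theta/\mu\rfloor$, and let $f$ depend only on the first row. A query supplies at most $k+1$ measurements. Hence $N\ge D/(4k)$. ∎

For the claim about Theorem 3.4, use the first instance with the given $\mu$ and with $a=\lfloor\sqrt{r+T/\mu}\rfloor$. Pad it with unused entries if necessary. Its Hessian is known, so one query simulates a subspace step.

Start at $X_0=0$, where the gap is $\mu R^2/2$. Projecting the output onto the ball of radius $R$ does not increase its error, and it bounds that error by four times the initial gap. A guarantee with $\varepsilon=1/4$ and $\delta=1/20$ would then give expected error below $\mu R^2/4$. It therefore needs at least $a/(6k)=\Omega(\sqrt{r\chi}/k)$ steps.

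### C.2 FULL GRADIENTS AND HESSIANS

*Proof of Theorem 4.1(c).* Let $h\ge4$ be even, and identify $5h\times5h$ matrices with $\mathbb R^n$, where $n=25h^2$. Consider the affine functions

$$\sigma x_i-j,\qquad 1\le i\le n,\quad\sigma=\pm1,\quad1\le j\le h.$$

Select each one independently with probability $1/(2n)$, and always select the constant function $-h$. Call the selected functions $a_1,\dots,a_m$. With $\ell=1+\lceil\log(100h+1)\rceil$, define

$$f(x)=\min_t\Big\{t+\frac1\ell\sum_j(a_j(x)-t)_+^\ell\Big\}.$$

*Regularity.* At the optimal $t$, the numbers $s_j=(a_j-t)_+$ satisfy $\sum s_j^{\ell-1}=1$. The function $f$ is convex, and it is $C^2$ by the implicit function theorem. Since $s_j\le1$, we have $f\ge t\ge\max_ja_j-1$. The value, gradient and Hessian at $x$ depend only on the selected functions with $a_j(x)>\max_ia_i(x)-1$.

Differentiation and Hölder's inequality give

$$\nabla^2f\preceq(\ell-1)\sum_js_j^{\ell-2}\nabla a_j\nabla a_j^\top,\qquad\operatorname{tr}\nabla^2f\le(\ell-1)m^{1/(\ell-1)}.$$

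Call the selection *good* if $m\le100h+1$ and no coordinate occurs with both signs. By Markov's inequality and a union bound, it is good with probability at least $1-1/100-h^2/(4n)=0.98$. For a good selection, the Hessian trace is at most $e(\ell-1)$.

Define $x_\star$ by setting coordinate $i$ to $-\sigma h$ if it occurs with sign $\sigma$, and to zero otherwise. At this point, every nonconstant selected function is at most $-h-1$. Thus $f(x_\star)=-h-1+1/\ell$, the value produced by the constant function alone. This is the global minimum, and $\|x_\star\|^2\le100h^3$.

*Cost of a query.* Fix the method's seed, and reveal the selection only as needed. At a query $x$, inspect candidates in decreasing order of their value until a selected function is found. Then inspect all remaining candidates whose values lie less than $1$ below it. This determines the answer.

The first phase inspects at most $2n$ new candidates in conditional expectation. The second inspects at most one candidate for each pair $(i,\sigma)$. Treating the output as one more query, the expected number of inspected candidates is at most $4n(N+1)$.

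*Cost of success.* Suppose that the selection is good and the output satisfies $f(x)-f_\star\le h/4$. Then $\max_ja_j(x)<-h/2$. For each $i$, choose a sign with $\sigma x_i\ge0$. All its candidates with $j\le h/2$ must have been inspected, which makes at least $nh/2$ inspections in total. By Markov's inequality, this event has probability at most $8(N+1)/h$.

A method with expected error at most $h/8$ on every good instance produces this event with probability at least $0.49$. Hence $N+1\ge h/17$.

*Scaling.* Rescale the argument and the values so that the radius bound becomes $R$ and the accuracy $h/8$ becomes $\varepsilon$. The Hessian trace is then at most $C\varepsilon h^2\log h/R^2$. For a suitable even $h\asymp\sqrt{\chi/\log\chi}$, this is at most $L\le\Theta$. Assumption 3.1 then holds, and the claim follows. ∎
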